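# FRÉCHET SINGULAR SUBDIFFERENTIALS OF THE MINIMAL TIME FUNCTION FOR NONCONVEX COLLECTIONS OF BOUNDED SETS: A RADO-TYPE CRITERION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Outside a closed target, the Fréchet singular subgradients of the minimal time function associated with bounded convex sets are known to be the Fréchet normals to the sublevel set at which the Hamiltonian vanishes. We prove this formula for finite collections of bounded sets in any normed space, with convexity replaced by a weaker rank condition of Rado type. The condition is necessary and sufficient for the formula to hold for all closed targets and under all Lipschitz speed limits on the sets. In dimension $n\ge2$ it is satisfied, whatever the shape of the sets, if every open linear half-space meets either none or at least $n$ of them. The number $n$ cannot be lowered.

**Keywords:** Minimal time function, Fréchet singular subdifferentials, Nonconvex dynamics, Independent transversals, Normed spaces.

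## 1. Introduction and preliminaries

Consider a real normed space $X$, a nonempty closed target $\Omega\subset X$ and a collection $\mathcal U=\{U_1,\dots,U_m\}$ of nonempty bounded subsets of $X$, repetitions being allowed. The associated minimal time function is

$$
T_{\mathcal U,\Omega}(x):=\inf\{t_1+\dots+t_m:\ t_i\ge0,\ (x+t_1U_1+\dots+t_mU_m)\cap\Omega\ne\emptyset\}. \tag{1.1}
$$

For $m=1$ this is the classical minimal time function with constant dynamics. For convex dynamics, its subdifferentials were computed by Colombo and Wolenski [2] in Hilbert spaces, by He and Ng [3] in Banach spaces and by Jiang and He [4] in normed spaces. The hypotheses were later weakened in [7] [8] [12].

Nguyen and Qin [10] introduced (1.1), motivated by time optimal problems with nonconvex dynamics. Its Fréchet singular subdifferential was studied by Luong, Xuan, Nga and Trang [5]. Write

$$
\rho_U(\xi):=\sup_{u\in U}\langle\xi,u\rangle,\qquad H(\xi):=\max_{i}\rho_{U_i}(\xi),\qquad \mathcal R(r):=\{x:T_{\mathcal U,\Omega}(x)\le r\}.
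$$

Their formula at points of the target needs no convexity. At a point with $0<r:=T_{\mathcal U,\Omega}(x_0)<\infty$, they prove for two convex sets [5, Theorem 2.2] that

$$
\hat\partial^\infty T_{\mathcal U,\Omega}(x_0)=\hat N_{\mathcal R(r)}(x_0)\cap\{\zeta\in X^*:H(-\zeta)=0\}. \tag{1.2}
$$

For one closed bounded convex set, an equivalent formula is due to Nam and Cuong [8, Theorem 4.3]. A proximal version for convex-valued differential inclusions in $\mathbb R^n$ is [9, Theorem 3.2]. When all $U_i$ are convex, (1.1) is the classical minimal time function of the convex hull of their union. These results therefore all concern convex dynamics.

This paper determines what can replace convexity in (1.2). The main result, Theorem 2.2, shows that a rank condition (R) on the individual sets implies (1.2) for every closed target. Conversely, if (R) fails, then (1.2) fails for some closed target once suitable Lipschitz speed limits are imposed on the sets. The space need not be complete, the sets need not be closed, and optimal paths need not exist. The speed limits cannot be omitted from the converse (Example 2.3). For one fixed collection, Theorem 2.1 gives a necessary and sufficient condition that involves all the sets jointly.

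The sufficiency proof uses a linear dependence to free one of the sets. This idea comes from Carathéodory's theorem and from Bárány's proof of its colourful version [1]. The necessity proof uses Rado's theorem [11], which also appears in colourful linear programming [6].

We next fix notation. The dual of $X$ is $X^*$ and its completion is $\widetilde X$. For $x\in S\subset X$, and for a function $f$ finite at $x$, the Fréchet normal cone and the Fréchet singular subdifferential are

$$
\hat N_S(x):=\Big\{\zeta\in X^*:\limsup_{S\ni y\to x}\frac{\langle\zeta,y-x\rangle}{\|y-x\|}\le0\Big\},\qquad
\hat\partial^\infty f(x):=\{\zeta:(\zeta,0)\in\hat N_{\operatorname{epi}f}(x,f(x))\}.
$$

The gauge of a nonempty bounded set $U$ is $\gamma_U(v):=\inf\{t\ge0:v\in tU\}\in[0,\infty]$. It vanishes at $0$, is positively homogeneous, and is subadditive when $U$ is convex. If $\rho_U(\xi)\le0$ and $\gamma_U(v)<\infty$, then $\langle\xi,v\rangle\le0$.

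We use one external result.

**Rado's theorem** [11]. *Let $(L_i)_{i\in I}$ be a finite family of subsets of a vector space. There are linearly independent vectors $a_i\in L_i$, $i\in I$, if and only if $\dim\operatorname{span}\bigcup_{j\in J}L_j\ge|J|$ for every $J\subset I$.*

The sets $L_i$ may be infinite, since finitely many vectors suffice to witness all these inequalities.

## 2. Fréchet singular subdifferentials for nonconvex collections

Fix $M\ge1$ with $\|u\|\le M$ for all $u\in\bigcup_iU_i$, and put

$$
F:=\Big\{\sum_i\lambda_iu_i:\ u_i\in U_i,\ \lambda_i\ge0,\ \sum_i\lambda_i=1\Big\},\qquad \gamma_i:=\gamma_{U_i},\qquad\gamma_{\mathcal U}:=\gamma_F .
$$

All these gauges are bounded below by $\|\cdot\|/M$. The definitions give $\rho_F=H$ and

$$
T_{\mathcal U,\Omega}(x)=\inf_{w\in\Omega}\gamma_{\mathcal U}(w-x),\qquad
\gamma_{\mathcal U}(v)=\inf\Big\{\sum_i\gamma_i(z_i):\sum_iz_i=v\Big\}. \tag{2.1}
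$$

We abbreviate $T_{\mathcal U,\Omega}$ to $T$. We call $\mathcal U$ **exact** if (1.2) holds for every nonempty closed $\Omega$ and every $x_0$ with $0<T(x_0)<\infty$.

Let $f:X\to[0,\infty]$ be finite at $v$, and let $\delta>0$. A vector $h$ is *$\delta$-admissible* for $f$ at $v$ if $\|h\|\le\delta$ and $f(v+h)\le f(v)+\delta$. For $\xi\in X^*$ set

$$
\omega_f(v,\xi,\delta):=\sup\{\langle\xi,h\rangle: h\text{ is $\delta$-admissible for $f$ at }v\}.
$$

This number lies in $[0,\delta\|\xi\|]$ and is nondecreasing in $\delta$.

**Definition 2.1.** A sequence $(v_k)$ in $X$ is **$\xi$-trapped** for $f$ if $\sup_kf(v_k)<\infty$ and

$$
\limsup_{k\to\infty}\omega_f(v_k,\xi,\delta)=o(\delta)\quad\text{as }\delta\to0^+.
$$

Subsequences of trapped sequences are trapped. Two lemmas collect the other properties we need.

**Lemma 2.1.** *Let $f,g:X\to[0,\infty]$.*

(a) *If $f(v)<\infty$, then $\xi\in\hat\partial^\infty f(v)$ if and only if the constant sequence $v$ is $\xi$-trapped for $f$.*

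(b) *Let $(v_k)$ be $\xi$-trapped for $f$, and let $\sup_kg(z_k)<\infty$. Suppose that $d_k\to0$ in $X$, $\varepsilon_k\to0$ and*

$$
f(v_k+d_k+h)-f(v_k)\le g(z_k+h)-g(z_k)+\varepsilon_k\quad\text{for all }h\in X\text{ and all }k.
$$

*Then $(z_k)$ is $\xi$-trapped for $g$. In particular, $(v_k+d_k)$ is $\xi$-trapped for $f$ whenever $d_k\to0$ and $f(v_k+d_k)\le f(v_k)+o(1)$.*

*Proof.* (a) If $h$ is $\delta$-admissible, then $(v+h,f(v)+\delta)$ belongs to $\operatorname{epi}f$ and lies within $2\delta$ of $(v,f(v))$. So $\xi\in\hat\partial^\infty f(v)$ implies $\omega_f(v,\xi,\delta)=o(\delta)$. Conversely, if $(v+h,\beta)\in\operatorname{epi}f$ and $\delta:=\|h\|+|\beta-f(v)|>0$, then $h$ is $\delta$-admissible. Hence $\langle\xi,h\rangle\le\omega_f(v,\xi,\delta)$, which gives the other implication.

(b) Take $k$ so large that $\|d_k\|\le\delta$ and $\varepsilon_k\le\delta$. If $h$ is $\delta$-admissible for $g$ at $z_k$, then $d_k+h$ is $2\delta$-admissible for $f$ at $v_k$. Therefore

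$$
\omega_g(z_k,\xi,\delta)\le\omega_f(v_k,\xi,2\delta)+\|\xi\|\,\|d_k\|,
$$

and $(z_k)$ is trapped. For the last assertion take $g=f$ and $z_k=v_k+d_k$. ∎

**Lemma 2.2.** *Let $U$ be a nonempty set bounded in norm by $M$, let $\rho_U(\xi)>0$, and let $(v_k)$ be $\xi$-trapped for $\gamma:=\gamma_U$. Then:*

(a) $\langle\xi,v_k\rangle\to0$;

(b) $\liminf_k\|v_k\|>0$, *and $U$ is not convex;*

(c) *the normalized sequence $v_k/\gamma(v_k)$, defined for large $k$, is $\xi$-trapped for $\gamma$.*

*Proof.* (a) Let $B\ge1$ bound $\gamma(v_k)$. For $\delta<1$, both vectors $\pm\delta v_k/(MB)$ are $\delta$-admissible at $v_k$. Thus $|\langle\xi,v_k\rangle|\le MB\,\omega_\gamma(v_k,\xi,\delta)/\delta$. Let $k\to\infty$ and then $\delta\to0^+$.

(b) Choose $u\in U$ with $\langle\xi,u\rangle>0$, and put $s=\delta/(2M)$. If $v_k\to0$ along a subsequence, then $su-v_k$ is $\delta$-admissible at $v_k$ for large $k$ in that subsequence. If $U$ is convex, then $su$ is $\delta$-admissible at every $v_k$ by subadditivity. In either case $\limsup_k\omega_\gamma(v_k,\xi,\delta)\ge\delta\langle\xi,u\rangle/(2M)$ for all $\delta>0$, a contradiction.

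(c) By (b), the numbers $\lambda_k=1/\gamma(v_k)$ eventually lie in an interval $[a,b]\subset(0,\infty)$. Homogeneity gives

$$
\omega_\gamma(\lambda_kv_k,\xi,\delta)=\lambda_k\,\omega_\gamma(v_k,\xi,\delta/\lambda_k)\le b\,\omega_\gamma(v_k,\xi,\delta/a).
$$

This proves (c). ∎

The next proposition isolates the part of (1.2) that never requires convexity. Its proof follows the arguments of [5] and [8].

**Proposition 2.1.** *If $0<r:=T(x_0)<\infty$, then*

$$
\hat\partial^\infty T(x_0)\cap\{\zeta:H(-\zeta)\le0\}=\hat N_{\mathcal R(r)}(x_0)\cap\{\zeta:H(-\zeta)=0\}.
$$

*Proof.* Let $\zeta$ belong to the left side. Since $\mathcal R(r)\times\{r\}\subset\operatorname{epi}T$, we have $\zeta\in\hat N_{\mathcal R(r)}(x_0)$. For $0<s<r$, choose $t\in[r,r+s)$ and $u\in F$ with $x_0+tu\in\Omega$. Then $x_0+su\in\mathcal R(r)$. Given $\varepsilon>0$, for small $s$ we obtain $\langle\zeta,su\rangle\le\varepsilon sM$, and so $H(-\zeta)\ge-\varepsilon M$. Hence $H(-\zeta)=0$.

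Now let $\zeta$ belong to the right side, and let $h$ be $\delta$-admissible for $T$ at $x_0$. Choose $0\le t<r+2\delta$ and $u\in F$ with $x_0+h+tu\in\Omega$. Put $s=\max\{t-r,0\}$ and $z=x_0+h+su$. Then $z\in\mathcal R(r)$, $\|z-x_0\|\le(1+2M)\delta$, and

$$
\langle\zeta,h\rangle=\langle\zeta,z-x_0\rangle+s\langle-\zeta,u\rangle\le\langle\zeta,z-x_0\rangle .
$$

As $\zeta\in\hat N_{\mathcal R(r)}(x_0)$, this gives $\omega_T(x_0,\zeta,\delta)=o(\delta)$. Lemma 2.1(a) completes the proof. ∎

Our first theorem removes the target from the problem.

**Theorem 2.1.** *The collection $\mathcal U$ is exact if and only if, for every $\xi\in X^*$ with $H(\xi)>0$, the gauge $\gamma_{\mathcal U}$ has no $\xi$-trapped sequence.*

*Proof.* Write $\gamma=\gamma_{\mathcal U}$. Suppose that (1.2) fails for some $\Omega$ and $x_0$. By Proposition 2.1 there is $\xi$ with $H(\xi)>0$ and $-\xi\in\hat\partial^\infty T(x_0)$. Thus $\xi\in\hat\partial^\infty f(0)$ for $f(h):=T(x_0-h)$. Choose $z_k\in\Omega-x_0$ with $\gamma(z_k)=T(x_0)+\varepsilon_k$ and $\varepsilon_k\to0$. By (2.1),

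$$
f(h)-f(0)\le\gamma(z_k+h)-\gamma(z_k)+\varepsilon_k .
$$

By Lemma 2.1, $(z_k)$ is $\xi$-trapped for $\gamma$.

Conversely, let $H(\xi)>0$ and let $(v_k)$ be $\xi$-trapped for $\gamma$. We construct a target for which (1.2) fails.

*Step 1: improving the sequence.* Put

$$
\lambda:=\sup_{\delta>0}\ \liminf_{k\to\infty}\ \inf_{\|h\|\le\delta}\gamma(v_k+h).
$$

Lemma 2.2(b) and $\gamma\ge\|\cdot\|/M$ give $0<\lambda\le\liminf_k\gamma(v_k)<\infty$. Choose $k_1<k_2<\cdots$ and $\|d_j\|\le1/j$ such that $z_j:=v_{k_j}+d_j$ satisfies $\gamma(z_j)\le\lambda+1/j$. By Lemma 2.1(b), $(z_j)$ is trapped. The definition of $\lambda$ gives $\liminf_j\gamma(z_j+h_j)\ge\lambda$ whenever $h_j\to0$. In particular $\gamma(z_j)\to\lambda$.

Replacing $(v_k)$ by the normalization of $(z_j)$, we may assume that

$$
\gamma(v_k)=1,\qquad\liminf_k\gamma(v_k+h_k)\ge1\quad\text{whenever }h_k\to0. \tag{2.2}
$$

Both properties pass to subsequences. Let $\theta_j:=j^{-2}+\limsup_k\omega_\gamma(v_k,\xi,2/j)$, so that $j\theta_j\to0$. Keeping these numbers fixed and passing to a subsequence, we also arrange that

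$$
\omega_\gamma(v_k,\xi,2/j)\le\theta_j\quad\text{for }j\le k. \tag{2.3}
$$

*Step 2: the target.* Put $\alpha_k:=\inf_{\|h\|\le1/k}\gamma(v_k+h)$. By (2.2), $\alpha_k\le1$ and $\alpha_k\to1$. Hence the numbers $r_k:=(1+2/k)/\alpha_k$ lie in $(1,2]$ for all $k$ from some $k_0$ on, and $r_k\to1$. Let $\Omega$ be the closure in $X$ of $\{r_kv_k:k\ge k_0\}$.

We have $\gamma(r_kv_k)=r_k$. Any other $w\in\Omega$ is the limit of a subsequence of $(v_k)$, so $\gamma(w)\ge1$ by (2.2). Thus $T(0)=1$.

*Step 3: the singular subgradient.* We claim that

$$
w\in\Omega,\quad\|h\|<1/j,\quad\gamma(w+h)<1+2/j\quad\Longrightarrow\quad\langle\xi,h\rangle\le2\theta_j. \tag{2.4}
$$

First let $w=r_kv_k$. If $k\le j$, then $\gamma(w+h)\ge r_k\alpha_k=1+2/k\ge1+2/j$, which is excluded. So $k>j$. The vector $h/r_k$ is $(2/j)$-admissible at $v_k$, and (2.3) gives $\langle\xi,h\rangle\le r_k\theta_j\le2\theta_j$. For a general $w\in\Omega$, apply this case to points $w'=r_kv_k$ tending to $w$, with $h$ replaced by $h+w-w'$. This proves (2.4).

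Let $1/(j+1)\le\delta<1/j$, and let $-h$ be $\delta$-admissible for $T$ at $0$. By (2.1), some $w\in\Omega$ satisfies the hypotheses of (2.4). Therefore

$$
\omega_T(0,-\xi,\delta)/\delta\le2(j+1)\theta_j\to0\quad\text{as }\delta\to0^+.
$$

So $-\xi\in\hat\partial^\infty T(0)$, whereas $H(\xi)>0$. Thus (1.2) fails at $x_0=0$. ∎

The gauge $\gamma_{\mathcal U}$ is itself the value of a nonconvex optimization problem involving all the sets. We now pass to a condition on the individual gauges. Let

$$
P(\xi):=\{i:\rho_{U_i}(\xi)>0\}
$$

index the sets that meet the open half-space $\{\xi>0\}$.

**Definition 2.2.** The collection $\mathcal U$ satisfies **condition (R)** if, for every $\xi\in X^*$ with $P(\xi)\ne\emptyset$, there are a nonempty set $J\subset P(\xi)$ and a linear subspace $Y\subset\widetilde X$ such that

- $\dim Y<|J|$, and
- $\operatorname{dist}(v_k,Y)\to0$ whenever $j\in J$ and $(v_k)$ is $\xi$-trapped for $\gamma_j$.

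Proposition 2.2 below restates (R) without sequences for relatively compact sets, and hence for all collections in finite dimensions.

A **speed limit** is a Lipschitz, positively homogeneous function $p:X\to[0,\infty)$. Imposing it on $U$ gives the set

$$
U^p:=\big\{u/\max\{1,p(u)\}:u\in U\big\}.
$$

This shortens the velocities with $p(u)>1$ and keeps all directions. If $v=su$ with $u\in U$ and $s>0$, the shortened velocity covers $v$ in time $\max\{s,p(v)\}$. Hence

$$
\gamma_{U^p}=\max\{\gamma_U,p\}. \tag{2.5}
$$

For speed limits $p=(p_1,\dots,p_m)$, let $\mathcal U^p:=\{U_1^{p_1},\dots,U_m^{p_m}\}$. The sets $P(\xi)$ are the same for $\mathcal U^p$ as for $\mathcal U$, and $\mathcal U^0=\mathcal U$.

**Theorem 2.2.** *Let $\mathcal U$ be a finite collection of nonempty bounded subsets of a normed space. The following are equivalent:*

(i) *$\mathcal U$ satisfies* (R);

(ii) *$\mathcal U^p$ is exact for all speed limits $p_1,\dots,p_m$.*

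*In particular, under* (R), *formula* (1.2) *holds for every nonempty closed $\Omega$ and every $x_0$ with $0<T_{\mathcal U,\Omega}(x_0)<\infty$.*

*Proof.* **(i) ⇒ (ii).** Let $p_i$ be $L$-Lipschitz with $L\ge1$, and put $g_i=\max\{\gamma_i,p_i\}$. A vector that is $\delta$-admissible for $\gamma_i$ at $v$ is $L\delta$-admissible for $g_i$ at $v$. So every sequence trapped for $g_i$ is trapped for $\gamma_i$. By (2.5), $\mathcal U^p$ inherits (R). It therefore suffices to prove that (R) implies the exactness of $\mathcal U$.

Suppose that $\mathcal U$ is not exact. By Theorem 2.1 there are $\xi$ with $P(\xi)\ne\emptyset$ and a sequence $(v_k)$ that is $\xi$-trapped for $\gamma:=\gamma_{\mathcal U}$. Call sequences $(z_1^k),\dots,(z_m^k)$ in $X$ an *optimal splitting* of $(v_k)$ if, for some real numbers $\varepsilon_k\to0$,

$$
d_k:=\sum_iz_i^k-v_k\to0,\qquad\sum_i\gamma_i(z_i^k)\le\gamma(v_k)+\varepsilon_k .
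$$

Optimal splittings exist by (2.1). For any of them and any $i$, adding $h$ to the $i$-th term in (2.1) gives

$$
\gamma(v_k+d_k+h)-\gamma(v_k)\le\gamma_i(z_i^k+h)-\gamma_i(z_i^k)+\varepsilon_k .
$$

By Lemma 2.1(b), $(z_i^k)$ is $\xi$-trapped for $\gamma_i$. By Lemma 2.2(b), every optimal splitting thus satisfies

$$
\liminf_k\|z_i^k\|>0\quad\text{for all }i\in P(\xi). \tag{2.6}
$$

The same holds for optimal splittings of subsequences of $(v_k)$.

Fix an optimal splitting, and take $J$ and $Y$ from (R). For $j\in J$, the sequence $(z_j^k)$ is bounded and approaches the finite-dimensional space $Y$. After passing to a subsequence,

$$
z_j^k\to y_j\in Y,\qquad\gamma_j(z_j^k)\to\tau_j\ge\|y_j\|/M>0\qquad(j\in J).
$$

Since $\dim Y<|J|$, there is a nontrivial relation $\sum_{j\in J}c_jy_j=0$. Choose its sign so that $\sum_jc_j\tau_j\ge0$. Some $c_j$ is then positive, and we scale the relation so that $\max_jc_j=1$.

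For $j\in J$, replace $z_j^k$ by $(1-c_j)z_j^k$. The sum of the vectors changes by $-\sum_jc_jz_j^k\to0$. The sum of the gauges changes by

$$
-\sum_jc_j\gamma_j(z_j^k)\to-\sum_jc_j\tau_j\le0 .
$$

We obtain another optimal splitting, in which a sequence with index in $P(\xi)$ is identically zero. This contradicts (2.6).

**(ii) ⇒ (i).** Suppose that (R) fails at $\xi$. Put $P=P(\xi)$ and $q=|P|\ge1$. We construct speed limits for which $\mathcal U^p$ is not exact.

*Step 1: independent trapped sequences.* In this step, a *unit sequence for $i$* is a $\xi$-trapped sequence for $\gamma_i$ on which $\gamma_i=1$. Let $P_\infty$ consist of those $i\in P$ that have a unit sequence with no Cauchy subsequence, and let $P_0=P\setminus P_\infty$.

For $i\in P_0$, let $L_i\subset\widetilde X$ be the set of limits of Cauchy unit sequences for $i$. Consider any $\xi$-trapped sequence for $\gamma_i$. By Lemma 2.2(c), each of its subsequences has a further subsequence whose normalization converges to a point of $L_i$. Hence its distance to $\operatorname{span}L_i$ tends to zero. Since (R) fails at $\xi$,

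$$
\dim\operatorname{span}\bigcup_{j\in J}L_j\ge|J|\quad\text{for all }J\subset P_0 .
$$

Rado's theorem gives linearly independent $a_i\in L_i$, $i\in P_0$. For these indices choose unit sequences $v_i^k\to a_i$, and put $a_i^k:=a_i$ for all $k$.

For $i\in P_\infty$, choose a unit sequence $(v_i^k)$ with no Cauchy subsequence. There is $c>0$ such that, for every finite-dimensional subspace $Z\subset\widetilde X$, we have $\operatorname{dist}(v_i^k,Z)\ge c$ for infinitely many $k$. Otherwise this bounded sequence would be totally bounded. We may use one $c$ for all $i\in P_\infty$.

Go through the indices of $P_\infty$ cyclically. At each turn, select a later term of the corresponding sequence at distance at least $c$ from the span of the $a_i$, $i\in P_0$, and of all terms already selected. Replace the sequences by the selected subsequences, and put $a_i^k:=v_i^k$ for $i\in P_\infty$.

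For $i\in P$ let $A_i:=\{a_i^k:k\ge1\}$. These sets are pairwise disjoint and bounded in norm by $M$. After decreasing $c$ (or choosing it, if $P_\infty=\emptyset$), their union can be listed so that each element is at distance at least $c>0$ from the span of its predecessors.

*Step 2: a stability estimate.* Let $z$ be a linear combination of at most $2m$ distinct elements of this list. The coefficient of the last one has modulus at most $\|z\|/c$. Deleting that term leaves a vector of norm at most $(1+M/c)\|z\|$. By induction, the moduli of all the coefficients sum to at most $C_0\|z\|$, where $C_0$ depends only on $m$, $M$ and $c$.

Apply this to $z=\sum_{i\in P}(s_ib_i-a_i^k)$, where $s_i\in\mathbb R$ and $b_i\in A_i$. The moduli of the coefficients of elements of $A_i$ sum to $\kappa_i=|s_i-1|$ if $b_i=a_i^k$, and to $\kappa_i=|s_i|+1$ otherwise. In both cases $|s_i-1|\le\kappa_i$ and $\|s_ib_i-a_i^k\|\le M\kappa_i$. With $C=(1+M)C_0$ we get, for every $k$,

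$$
\sum_{i\in P}\big(|s_i-1|+\|s_ib_i-a_i^k\|\big)\le C\,\Big\|\sum_{i\in P}(s_ib_i-a_i^k)\Big\|. \tag{2.7}
$$

*Step 3: the speed limits.* Let $\Lambda=C+1$. For $z\in X$ define

$$
p_i(z):=\inf\{|s|+\Lambda\|z-sb\|:s\in\mathbb R,\ b\in A_i\}\quad(i\in P),\qquad p_i(z):=\Lambda\|z\|\quad(i\notin P).
$$

These functions are nonnegative, positively homogeneous and $\Lambda$-Lipschitz. Put

$$
g_i=\max\{\gamma_i,p_i\},\qquad g=\gamma_{\mathcal U^p},\qquad v_k=\sum_{i\in P}v_i^k,\qquad\varepsilon_k=\sum_{i\in P}\|v_i^k-a_i^k\|\to0 .
$$

By (2.1) and (2.5), $g(v_k)\le q+\Lambda\varepsilon_k$. We show that $(v_k)$ is $\xi$-trapped for $g$.

Fix $\delta>0$, take $k$ with $\Lambda\varepsilon_k<\delta$, and let $h$ be $\delta$-admissible for $g$ at $v_k$. Then $g(v_k+h)<q+2\delta$. So there are $z_i\in X$ and real numbers $\tau_i>g_i(z_i)$ with

$$
\sum_{i=1}^mz_i=v_k+h,\qquad\sum_{i=1}^m\tau_i<q+2\delta .
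$$

For $i\in P$, write $z_i=s_ib_i+d_i$ with $b_i\in A_i$ and $|s_i|+\Lambda\|d_i\|\le\tau_i$. For $i\notin P$, put $d_i=z_i$, so that $\Lambda\|d_i\|\le\tau_i$. Let $E=\sum_{i=1}^m\|d_i\|$, and let $D$ be the left side of (2.7). We have

$$
\sum_{i\in P}(s_ib_i-a_i^k)=h+\sum_{i\in P}(v_i^k-a_i^k)-\sum_{i=1}^md_i ,
$$

so (2.7) gives $D\le C(E+2\delta)$. On the other hand,

$$
q-D+\Lambda E\le\sum_{i\in P}|s_i|+\Lambda E\le\sum_{i=1}^m\tau_i<q+2\delta .
$$

Since $\Lambda=C+1$, these inequalities yield $E\le2\Lambda\delta$ and $D\le2(\Lambda^2-1)\delta$. Thus $D+E+2\delta\le K\delta$, where $K:=2\Lambda(\Lambda+1)$.

For $i\in P$ it follows that $\|z_i-v_i^k\|\le D+E+\varepsilon_k\le K\delta$, and

$$
\gamma_i(z_i)\le\tau_i\le q+2\delta-\sum_{l\in P\setminus\{i\}}|s_l|\le1+2\delta+D\le\gamma_i(v_i^k)+K\delta .
$$

So $z_i-v_i^k$ is $K\delta$-admissible for $\gamma_i$ at $v_i^k$. For $i\notin P$ we have $\langle\xi,z_i\rangle\le0$, because $\gamma_i(z_i)<\infty$ and $\rho_{U_i}(\xi)\le0$. Since $h=\sum_{i\in P}(z_i-v_i^k)+\sum_{i\notin P}z_i$, we conclude that

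$$
\limsup_k\omega_g(v_k,\xi,\delta)\le\sum_{i\in P}\limsup_k\omega_{\gamma_i}(v_i^k,\xi,K\delta)=o(\delta).
$$

Hence $(v_k)$ is $\xi$-trapped for $\gamma_{\mathcal U^p}$. As $P(\xi)\ne\emptyset$, Theorem 2.1 shows that $\mathcal U^p$ is not exact. ∎

Since speed limits preserve (R), the collections satisfying (R) form the largest class that is stable under speed limits and on which (1.2) always holds. The next corollary gives sufficient conditions that are easy to check.

**Corollary 2.1.** *Suppose that, for every $\xi$ with $P(\xi)\ne\emptyset$, one of the following holds:*

(a) *$U_j$ is convex for some $j\in P(\xi)$;*

(b) *$\dim\operatorname{span}\bigcup_{j\in J}U_j\le|J|$ for some nonempty $J\subset P(\xi)$.*

*Then $\mathcal U$ satisfies* (R) *and is exact. This applies in each of the following cases:*

1. *all the sets $U_i$ are convex;*
2. *$U_1$ is convex, and $U_2,\dots,U_m$ are arbitrary nonempty bounded subsets of the closed cone generated by $U_1$;*
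3. *$\dim X=n$, and every open half-space $\{\xi>0\}$ meets either none or at least $n$ of the sets. This holds, for instance, if $m\ge n$ and all the sets generate the same closed convex cone.*

*Proof.* In case (a), $\gamma_j$ has no $\xi$-trapped sequence by Lemma 2.2(b). Take $J=\{j\}$ and $Y=\{0\}$.

In case (b), let $Z=\operatorname{span}\bigcup_{j\in J}U_j$ and $Y=Z\cap\ker\xi$. Since $\xi$ does not vanish on $Z$, we have $\dim Y<|J|$. For $j\in J$, every $\xi$-trapped sequence for $\gamma_j$ lies in $Z$, and it approaches $Y$ by Lemma 2.2(a).

So (R) holds and Theorem 2.2 applies. Cases 1 and 2 fall under (a), because in case 2 every nonempty $P(\xi)$ contains $1$. Case 3 falls under (b) with $J=P(\xi)$. ∎

Case 1 contains [5, Theorem 2.2] and, by Proposition 2.1, [8, Theorem 4.3]. We now give the pointwise form of (R).

**Proposition 2.2.** *Suppose that the closures $\overline U_i$ are compact, as is the case when $\dim X<\infty$. Let $\bar\gamma_i=\gamma_{\overline U_i}$ and*

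$$
S_i(\xi):=\{v\ne0:\ \bar\gamma_i(v)<\infty,\ \xi\in\hat\partial^\infty\bar\gamma_i(v)\}.
$$

*Then* (R) *fails if and only if, for some $\xi$ with $P(\xi)\ne\emptyset$, there are linearly independent vectors $a_i\in S_i(\xi)$, $i\in P(\xi)$.*

*Proof.* Fix $i\in P(\xi)$. By compactness, $\{\bar\gamma_i\le t\}=[0,t]\overline U_i$ for $t\ge0$. So $\bar\gamma_i$ is lower semicontinuous, and every $y$ with $\bar\gamma_i(y)<\infty$ is a limit of points $y_k$ with $\gamma_i(y_k)\le\bar\gamma_i(y)$. Also $\bar\gamma_i\le\gamma_i$. We show that $S_i(\xi)$ is the set of limits of convergent $\xi$-trapped sequences for $\gamma_i$.

Let $v\in S_i(\xi)$, and choose $v_k\to v$ with $\gamma_i(v_k)\le\bar\gamma_i(v)$. Then $\bar\gamma_i(v_k+h)-\bar\gamma_i(v)\le\gamma_i(v_k+h)-\gamma_i(v_k)$ for all $h$. By Lemma 2.1, $(v_k)$ is trapped for $\gamma_i$.

Conversely, let $v_k\to v$ be trapped for $\gamma_i$. Then $v\ne0$ by Lemma 2.2(b), and $\bar\gamma_i(v)\le\liminf_k\gamma_i(v_k)$. Let $h$ be $\delta$-admissible for $\bar\gamma_i$ at $v$, and choose $y_k\to v+h$ with $\gamma_i(y_k)\le\bar\gamma_i(v)+\delta$. For large $k$, the vector $y_k-v_k$ is $2\delta$-admissible for $\gamma_i$ at $v_k$. Hence

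$$
\omega_{\bar\gamma_i}(v,\xi,\delta)\le\limsup_k\omega_{\gamma_i}(v_k,\xi,2\delta)=o(\delta),
$$

and $v\in S_i(\xi)$.

Every trapped sequence for $\gamma_i$ lies in a compact set $[0,t]\overline U_i$. Therefore all of them approach a finite-dimensional subspace $Y$ if and only if $S_i(\xi)\subset Y$. Rado's theorem gives the assertion. ∎

**Remark 2.1.** Lemma 2.1(a) makes $S_i(\xi)$ explicit in two common cases.

- If $U_i$ is a compact set of unit vectors, then $\gamma_i$ equals the norm on the cone $K_i=[0,\infty)U_i$ and is infinite elsewhere. Thus $S_i(\xi)=\{v\in K_i\setminus\{0\}:\xi\in\hat N_{K_i}(v)\}$.
- If $U_i$ is finite, then $S_i(\xi)$ consists of the positive multiples of the nonzero vectors in $U_i\cap\ker\xi$.

So for finite sets, (R) fails exactly when some open linear half-space meets at least one of the sets, and the sets it meets have linearly independent representatives on its boundary.

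**Remark 2.2.** If the sets $U_i$ are compact and (R) fails, the counterexample in Theorem 2.2 can be built with equivalent norms as speed limits and with $\Omega=\{0\}$. Indeed, normalize the vectors $a_i$ of Proposition 2.2 by $\gamma_i(a_i)=1$, and use the constant sequences $v_i^k=a_i^k=a_i$ in Steps 2 and 3. Each $A_i$ is then a singleton, so $p_i$ is a norm with $\|\cdot\|/M\le p_i\le\Lambda\|\cdot\|$. Step 3 gives $\xi\in\hat\partial^\infty\gamma_{\mathcal U^p}(\sum_ia_i)$. Thus (1.2) fails for $\mathcal U^p$ at $x_0=-\sum_ia_i$.

We finish with four examples, in which $e_k$ denotes the standard basis vectors.

**Example 2.1** (exactness without hidden convexity). In $\mathbb R^2$, let $U_1=\{2e_1,2e_2\}$ and $U_2=\{e_1,e_2\}$. The collection is exact by case 3 of Corollary 2.1. For $\Omega=\{0\}$,

$$
T(-a,-b)=\min\{a/2+b,\ a+b/2\}\quad(a,b\ge0),
$$

and $T=\infty$ elsewhere. This function is not convex, so no convex dynamics produces it with this target. At $(-2,-1)$ its gradient is $\zeta=(-1/2,-1)$, and $H(-\zeta)=2$. Thus the identity $H(-\zeta)=1$ for Fréchet subgradients, known for convex dynamics [8, Corollary 5.3], fails here, although the singular formula (1.2) holds for every closed target.

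**Example 2.2** (the number $n$ is optimal). In $\mathbb R^n$ with $n\ge2$, let $U_i=\{\pm ie_1,\dots,\pm ie_n\}$ for $i=1,\dots,n-1$. Every open linear half-space meets all $n-1$ sets. Take $\Omega=\{0\}$ and $x_0=e_1+\dots+e_{n-1}$. Then $0<T(x_0)<\infty$, and near $x_0$ the domain of $T$ lies in $e_n^\perp$. So $e_n\in\hat\partial^\infty T(x_0)$, while $H(-e_n)>0$. Formula (1.2) fails.

**Example 2.3** (speed limits are needed for necessity). In $\mathbb R^2$, let $U_1=\{e_1,e_2\}$ and $U_2=\{2e_1\}$. Then $\gamma_{\mathcal U}$ is the gauge of the convex segment $[2e_1,e_2]$, whose support function is positive wherever $H$ is. By Lemma 2.2(b) and Theorem 2.1, $\mathcal U$ is exact. Yet (R) fails, since $P(e_2)=\{1\}$ and $e_1\in S_1(e_2)$.

**Example 2.4** (sequences are needed in infinite dimensions). In $\ell^2$, define

$$
\varphi_k(v)=\min_{s\ge0}\big(s+k\|v-se_k\|\big),\qquad\gamma(v)=\min\Big\{2\|v\|,\ \inf_{k\ge10}\varphi_k(v)\Big\}.
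$$

If $k\ge10$ and $\varphi_k(v)<2\|v\|$, the angle between $v$ and $e_k$ is less than $\arcsin(1/5)$. So near each $v\ne0$, we have $\gamma=\min\{2\|\cdot\|,\varphi_k\}$ for a single $k$. Hence $\gamma$ is locally Lipschitz away from $0$, and $\hat\partial^\infty\gamma(v)=\{0\}$ there. Since $\|\cdot\|\le\gamma\le2\|\cdot\|$, it is the gauge of the closed bounded set $U=\{\gamma\le1\}$.

Let $k\ge10$ and $\delta\le1/10$, and let $h$ be $\delta$-admissible at $e_k$, where $\gamma(e_k)=1$. Then $\gamma(e_k+h)<2\|e_k+h\|$, so the angle estimate forces $\varphi_k(e_k+h)\le1+\delta$. Write $e_k+h=se_k+d$ with $s\ge0$ and $s+k\|d\|\le1+\delta$. As $s\ge1-\delta-\|d\|$, we get

$$
\langle e_1,h\rangle\le\|d\|\le\frac{2\delta}{k-1}.
$$

Thus $(e_k)_{k\ge10}$ is $e_1$-trapped. By Theorem 2.1 the collection $\{U\}$ is not exact, although its gauge has no nonzero singular subgradient away from the origin. In particular, compactness cannot be dropped from Proposition 2.2.
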